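# Convergence of Byzantine-robust Federated Learning through First Moments: A Short Proof for SignGuard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust aggregation protects federated learning from Byzantine clients, but it biases the model update. Xu, Huang, Song and Lan gave a non-convex convergence bound for their rule SignGuard, using mean-square estimates of the gradient errors. We show that these estimates are unnecessary. Once the descent inequality is centered at the mean update, the triangle inequality and one completed square give a sharper bound. Their theorem follows with its full range of learning rates. The argument also avoids two incorrect steps of the original proof. One of them affects a constant $c$ that the theorem only assumes to exist, and a counterexample shows that $c$ must sometimes be enlarged. Doubling it always suffices. A separate estimate shows that no enlargement is needed when at most 38% of the clients are Byzantine.

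## I. Introduction

In federated learning, a server trains a model from gradients reported by clients whose data it cannot inspect. One client reporting arbitrary vectors can ruin an average [2], so the server uses a robust aggregation rule. Such a rule may discard honest gradients and admit malicious ones, and a convergence theorem must account for both effects.

SignGuard [1] is a rule that filters gradients by their norms and signs. Its guarantee, Theorem 1 of [1], concerns an $L$-smooth objective $F$ with minimum $F^*$ and a learning rate
$$
0<\eta\le \frac{2-\sqrt\delta-2\beta}{4L}. \tag{1}
$$
It states that
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le \frac{2(F(\mathbf x_0)-F^*)}{\eta T}+2L\eta\Delta_1+\Delta_2, \tag{2}
$$
where
$$
\begin{aligned}
\Delta_1&=4c\delta(\sigma^2+\kappa^2)+2b^2+\frac{2\beta^2\kappa^2}{(1-\beta)^2}+\frac{2\sigma^2}{(1-\beta)n},\\
\Delta_2&=4c\sqrt\delta(\sigma^2+\kappa^2)+\frac{\beta\kappa^2}{(1-\beta)^2}.
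\end{aligned}
$$
Here $\beta n$ of the $n$ clients are Byzantine, and at most $\delta n$ of these pass the filters. The parameters $\sigma$ and $\kappa$ measure sampling noise and data heterogeneity. The constants $c$ and $b$ describe the accuracy of the rule. Section IV gives the precise assumptions.

This paper gives a short, self-contained proof of the theorem. The idea is to compare the expected length of the update with the length of the expected update. They differ by at most a constant, and the descent inequality already contains the square of the latter with a negative sign. Our contributions are as follows:

- We prove the theorem under its original assumptions, without estimating the mean-square aggregation error. The whole proof is in Appendices B and C.
- The same proof allows every $\eta<1/L$ and lowers the error floor from $O(\sqrt\delta+\beta)$ to $O(\delta+\beta^2)$.
- As a complement, we examine the stricter reading in which any admissible $c$ may be prescribed in advance. Then (2) still holds if $\beta+\sqrt\delta\le1$, but it can fail otherwise.

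## II. Background and Related Work

### A. Robust Aggregation in Federated Learning

With its default thresholds, SignGuard keeps the gradients whose norm lies between $0.1$ and $3$ times the median norm. It also clusters the gradients by their proportions of positive, zero and negative entries on a subset of coordinates, and keeps the largest cluster. Gradients passing both tests are clipped to the median norm and averaged.

The accuracy assumption in [1] resembles the definition of a robust aggregator by Karimireddy, He and Jaggi [3]. That definition bounds the mean-square aggregation error. The assumption in [1] bounds only the expected norm of the error and the variance of the norm of the output.

### B. Existing Convergence Analyses

The closest earlier argument is the descent lemma of Ajalloeian and Stich for biased SGD [4, Lemma 2]. We take from it the idea of retaining the squared norm of the mean update. That lemma assumes a variance condition on the update vector, which is not among the hypotheses of [1]. Our Lemma 1 supplies what is needed in its place. Demidovich et al. [5] compare many other conditions for biased SGD.

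In the Byzantine setting, Roberts and Smyth [6] simplify the theory of [2], under an assumption that the mean update is aligned with the gradient. Gaucher, Dieuleveut and Hendrikx [7] reduce robust optimization to optimization with inexact gradients and apply [4]. Ruan, Wang and Liu [8] obtain tight error floors for robust SGD. The last two works use deterministic bounds on the aggregation error. We know of no proof of (2) other than the argument in [1].

## III. Rethinking of the Original Analysis

Write $\hat g$ for the output of the rule, $g^{(i)}$ for an honest gradient, and $\bar g$ for the average of the honest gradients. The argument in [1] starts with a mean-square lemma for $\bar g$. It then splits the update into three parts, applies Young's inequality to two inner products, and splits two squared norms. This produces three multiples of $\|\nabla F\|^2$, which are absorbed using (1). Two of its steps need correction.

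**Second moment.** The argument equates $\mathbb E\|\hat g-\bar g\|^2$ with $(\mathbb E\|\hat g-\bar g\|)^2+\operatorname{var}\|\hat g\|$. The first quantity can be arbitrarily larger than the second. On the real line, take a constant $\bar g=y\ge2$, and let $\hat g$ equal $-y$ with probability $1/y$ and $y$ otherwise. The two quantities are then $4y$ and $4$.

**Pairwise distance.** The argument also uses $\mathbb E\|g^{(i)}-g^{(j)}\|^2\le2(\sigma^2+\kappa^2)$. However, two local gradients within $\kappa$ of the global gradient can be $2\kappa$ apart, so the correct bound is $2\sigma^2+4\kappa^2$. This affects which values of $c$ may be used in (2).

**Proposition 1.** *There is a run of SignGuard, with default norm thresholds and sign statistics taken over all coordinates, that satisfies (1) and Assumptions 1 and 2 below with $c=0.55$ and $b=1$, but violates (2) for these constants.*

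*Proof.* See Appendix A. ∎

## IV. Our First-Moment Framework

### A. System Overview and Problem Setup

The objective is $F=\frac1n\sum_{i=1}^nF_i$ on $\mathbb R^d$, with finite minimum $F^*$. The set $\mathcal G$ of honest clients has size $(1-\beta)n$. In round $t$, each honest client draws a fresh independent sample and sends a stochastic gradient $g_t^{(i)}$. The other clients send arbitrary vectors. The server computes an aggregate $\hat g_t$ and sets
$$
\mathbf x_{t+1}=\mathbf x_t-\eta\hat g_t .
$$
Let $\bar g_t=|\mathcal G|^{-1}\sum_{i\in\mathcal G}g_t^{(i)}$. The expectation $\mathbb E_t$ and variance $\operatorname{var}_t$ are taken over all randomness in round $t$, given the past. The following assumptions are those of [1].

**Assumption 1.** The problem has these properties.

1. **Smoothness:** $\nabla F$ is $L$-Lipschitz.
2. **Unbiased sampling:** $\mathbb E_tg_t^{(i)}=\nabla F_i(\mathbf x_t)$ for $i\in\mathcal G$.
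3. **Bounded noise and heterogeneity:** $\mathbb E_t\|g_t^{(i)}-\nabla F_i(\mathbf x_t)\|^2\le\sigma^2$ for $i\in\mathcal G$, and $\|\nabla F_i(\mathbf x)-\nabla F(\mathbf x)\|\le\kappa$ for all $i$ and $\mathbf x$.

**Assumption 2.** At most $\delta n$ Byzantine gradients pass the filters in each round, where $0\le\delta<\beta<1/2$. There exist $c,b>0$ such that, in every round,
$$
\big(\mathbb E_t\|\hat g_t-\bar g_t\|\big)^2\le c\delta\max_{i,j\in\mathcal G}\mathbb E_t\|g_t^{(i)}-g_t^{(j)}\|^2,
\qquad \operatorname{var}_t\|\hat g_t\|\le b^2 .
$$

The last condition concerns the scalar $\|\hat g_t\|$. It is implied by $\mathbb E_t\|\hat g_t-\mathbb E_t\hat g_t\|^2\le b^2$, so our results also cover that reading.

### B. Our Proposed Solution

Let $\rho^2$ be any uniform upper bound on $\mathbb E_t\|g_t^{(i)}-g_t^{(j)}\|^2$ for $i,j\in\mathcal G$. The choice $\rho^2=2\sigma^2+4\kappa^2$ is always valid, because this difference has variance at most $2\sigma^2$ and a mean of norm at most $2\kappa$. Define
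$$
a=\rho\sqrt{c\delta},\qquad h=\frac{\beta\kappa}{1-\beta},\qquad s=\frac{\sigma}{\sqrt{(1-\beta)n}} .
$$
These are the sizes of the errors due to aggregation, heterogeneity and sampling. They enter the analysis only through the following first-moment bounds.

**Lemma 1.** *Under Assumptions 1 and 2, the mean update $m_t=\mathbb E_t\hat g_t$ satisfies*
$$
\|m_t-\nabla F(\mathbf x_t)\|\le a+h,\qquad \mathbb E_t\|\hat g_t\|\le\|m_t\|+2a+s .
$$

*Proof.* See Appendix B. ∎

The second bound is the form in which the variance assumption can be used, since $\mathbb E_t\|\hat g_t\|^2=(\mathbb E_t\|\hat g_t\|)^2+\operatorname{var}_t\|\hat g_t\|$.

### C. Convergence Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\lambda=L\eta\in(0,1)$. For every $T\ge1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac{2(F(\mathbf x_0)-F^*)}{\eta T}+D, \tag{3}
$$
*where*
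$$
D=(a+h)^2+\frac{\lambda}{1-\lambda}(2a+s)^2+\lambda b^2 .
$$
*If $\eta$ satisfies (1), then*
$$
D\le 2L\eta\big(2c\delta\rho^2+2b^2+2h^2+2s^2\big)+\Big(2c\sqrt\delta\,\rho^2+\frac{h^2}{\beta}\Big). \tag{4}
$$

*Proof.* See Appendix C. ∎

**Remark 1 (the theorem of [1]).** With the value $\rho^2=2(\sigma^2+\kappa^2)$ used in [1], the two parentheses in (4) are exactly $\Delta_1$ and $\Delta_2$. Thus (2) holds with the given $c$ whenever that value is valid, for example for IID data.

The value $\rho^2=4(\sigma^2+\kappa^2)$ is always valid, and it gives (2) with $2c$ in place of $c$. Assumption 2 asserts only the existence of its constants, and it holds for $(2c,b)$ whenever it holds for $(c,b)$. With this choice of constants we obtain Theorem 1 of [1] as stated, on the whole range (1). By Proposition 1, some enlargement of $c$ is unavoidable in general.

**Remark 2.** The proof of (3) has no tuned weights and absorbs no multiple of $\|\nabla F\|^2$. Condition (1) serves only to weaken (3) to the form (2). As $\eta\to0$, the term $D$ tends to $(a+h)^2=O(\delta+\beta^2)$, whereas $\Delta_2$ is of order $\sqrt\delta+\beta$.

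The next result is not needed for Theorem 1. It describes what remains true if $c$ may not be changed at all.

**Proposition 2.** *Suppose that Assumption 1 and (1) hold. For every pair $(c,b)$ satisfying Assumption 2, inequality (2) holds with $\Delta_2$ replaced by $\max\{1,\beta+\sqrt\delta\}\Delta_2$. In particular, (2) holds unchanged if $\beta+\sqrt\delta\le1$, which includes all $\beta\le0.38$.*

*Proof.* See Appendix D. ∎

## V. Conclusion and Future Work

The convergence guarantee for SignGuard follows from two first-moment bounds and one completed square. The argument applies to any rule satisfying Assumption 2 and gives a smaller error floor than the original one. Like [1], we take that assumption as given. Deriving explicit values of $c$ and $b$ from the filters themselves is a separate problem.

## Appendix

### A. Proof of Proposition 1

Take $d=2$, $n=100$, $e=(1,-1)/\sqrt2$ and $F_i(\mathbf x)=\frac12\|\mathbf x\|^2+z_i\langle e,\mathbf x\rangle$, with no sampling noise. Of the 51 honest clients, 48 have $z_i=-10$ and three have $z_i=10$. Of the 49 Byzantine clients, 45 have $z_i=10$ and four have $z_i=0$. The $z_i$ sum to zero, so $F(\mathbf x)=\frac12\|\mathbf x\|^2$. Assumption 1 holds with $L=1$, $\sigma=0$ and $\kappa=10$.

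Start at $\mathbf x_0=19e$. The honest clients send 48 copies of $9e$ and three copies of $29e$. Let the Byzantine clients send 48 copies of $-9e$ and one copy of $29e$.

Every message has one positive and one negative entry, so all messages form one cluster. The median norm is $9$, so the norm filter removes exactly the copies of $29e$. The remaining messages average to zero. Repeating the attack gives $\mathbf x_t=\mathbf x_0$ for all $t$, and the left side of (2) equals $361$.

Here $\beta=0.49$, $\delta=0.48$ and $\bar g_t=\frac{519}{51}e$. The output is deterministic, and
$$
\|\hat g_t-\bar g_t\|^2<104<0.55\cdot0.48\cdot20^2 .
$$
So Assumption 2 holds with $c=0.55$ and $b=1$. These values give $\Delta_1<300$ and $\Delta_2<341$. The rate $\eta=0.01$ satisfies (1). For $T=10^4$, the right side of (2) is less than $4+6+341=351$. ∎

### B. Proof of Lemma 1

Write $v=\nabla F(\mathbf x_t)$, $p=\mathbb E_t\bar g_t$ and $m=m_t$. As observed in [1], the $n$ vectors $\nabla F_i(\mathbf x_t)-v$ sum to zero. Their sum over $\mathcal G$ is therefore minus the sum of the other $\beta n$ vectors, and so $\|p-v\|\le h$.

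Independence gives $\mathbb E_t\|\bar g_t-p\|\le\sigma/\sqrt{|\mathcal G|}=s$. Assumption 2 gives $\|m-p\|\le\mathbb E_t\|\hat g_t-\bar g_t\|\le a$. By the triangle inequality,
$$
\|m-v\|\le a+h,\qquad \mathbb E_t\|\hat g_t\|\le a+s+\|p\|\le 2a+s+\|m\| . \qquad ∎
$$

### C. Proof of Theorem 1

**Descent.** Keep $v$ and $m$ as above. Smoothness gives $F(\mathbf x_{t+1})\le F(\mathbf x_t)-\eta\langle v,\hat g_t\rangle+\frac{L\eta^2}{2}\|\hat g_t\|^2$. Take $\mathbb E_t$ and use $\|v\|^2-2\langle v,m\rangle=\|m-v\|^2-\|m\|^2$ to get
$$
\|v\|^2+\frac2\eta\big(\mathbb E_tF(\mathbf x_{t+1})-F(\mathbf x_t)\big)\le\|m-v\|^2-\|m\|^2+\lambda\,\mathbb E_t\|\hat g_t\|^2. \tag{5}
$$
By Lemma 1 and $\operatorname{var}_t\|\hat g_t\|\le b^2$, the right side is at most
$$
(a+h)^2-\|m\|^2+\lambda(\|m\|+2a+s)^2+\lambda b^2 .
$$
This is at most $D$, because for all real $x$ and $y$,
$$
\lambda(x+y)^2-x^2=\frac{\lambda y^2-\big((1-\lambda)x-\lambda y\big)^2}{1-\lambda}\le\frac{\lambda y^2}{1-\lambda}.
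$$
Taking total expectations, averaging over $t<T$ and using $F(\mathbf x_T)\ge F^*$ proves (3).

**Comparison of constants.** Put $r=\sqrt\delta$ and $A=cr\rho^2$, so that $a^2=rA\le A$. Condition (1) reads $4\lambda+r+2\beta\le2$. Cauchy–Schwarz, applied to $2a+s=\sqrt r\sqrt A+a+s$, gives
$$
(2a+s)^2\le(r+2)(A+a^2+s^2)\le4(1-\lambda)(A+a^2+s^2).
$$
Since $2ah\le2\beta a^2+h^2/(2\beta)$ and $\beta<1/2$, we also have
$$
(a+h)^2\le(r+2\beta)A+h^2/\beta .
$$
Therefore
$$
D\le(4\lambda+r+2\beta)A+\frac{h^2}{\beta}+\lambda(4a^2+4s^2+b^2).
$$
The first term is at most $2A$, and (4) follows. ∎

### D. Proof of Proposition 2

If $\delta=0$, the terms containing $c$ vanish and Theorem 1 applies. So let $r=\sqrt\delta>0$, and take $\rho^2=4(\sigma^2+\kappa^2)$. Then
$$
\Delta_1=a^2+2b^2+2h^2+2s^2,\qquad \Delta_2=a^2/r+h^2/\beta .
$$
We estimate the last term of (5) in a different way.

Put $w=\mathbb E_t\|\hat g_t\|$ and $\mu=\|m\|$, and write $\hat g_t=\|\hat g_t\|u$ with $u$ a unit vector. With $p$ as in Appendix B,
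$$
w\|\hat g_t\|=w\langle u,\hat g_t-p\rangle+\langle\hat g_t,p\rangle+(w-\|\hat g_t\|)\langle u,p\rangle .
$$
We have $\mathbb E_t\|\hat g_t-p\|\le a+s$, $\mathbb E_t\big|w-\|\hat g_t\|\big|\le b$ and $\|p\|\le\mu+a$. Taking expectations gives
$$
w^2\le w(a+s)+(\mu+b)(\mu+a).
$$
Insert the AM–GM bounds
$$
wa\le0.25w^2+a^2,\qquad ws\le0.1w^2+2.5s^2,\qquad b(\mu+a)\le1.95b^2+0.13(\mu+a)^2 .
$$
This yields $0.65w^2\le1.13(\mu^2+a^2)+1.26\mu a+2.5s^2+1.95b^2$, and hence
$$
\mathbb E_t\|\hat g_t\|^2\le w^2+b^2\le\tfrac74(\mu^2+a^2)+2\mu a+4s^2+4b^2. \tag{6}
$$

Let $\tau=\max\{0,1-\beta-r\}$. Condition (1) implies $\lambda\le r/4+\tau/2$ and $\lambda\le1/2$, so
$$
2\lambda\mu a\le r\mu^2+\frac{\lambda^2a^2}{r}\le r\mu^2+\frac{\lambda a^2}{4}+\frac{\tau a^2}{r}.
$$
Together with $\beta>r^2$, it also implies $\frac74\lambda+r\le\frac78+\frac9{16}r-\frac78r^2\le1$. Thus (6) gives
$$
\lambda\,\mathbb E_t\|\hat g_t\|^2-\mu^2\le\lambda(2a^2+4s^2+4b^2)+\frac{\tau a^2}{r}\le2\lambda\Delta_1+\tau\Delta_2 .
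$$
Finally, Lemma 1 and Cauchy–Schwarz give $\|m-v\|^2\le(a+h)^2\le(r+\beta)\Delta_2$. The right side of (5) is therefore at most $2\lambda\Delta_1+\max\{1,\beta+r\}\Delta_2$. Averaging over $t$ as in Appendix C proves the claim. ∎
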